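# Minimum Subpartitions of Submodular Systems for Fixed k, and a Dichotomy for Partitioning with Several Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a submodular function $f$ on an $n$-element set $V$, we ask for $k$ disjoint subsets $V_1,\dots,V_k$, each with at least $h$ elements, that minimize $\sum_i f(V_i)$. The subsets need not cover $V$. We give a deterministic algorithm running in $n^{h\cdot\mathrm{poly}(k)}$ time in the value-oracle model, which is polynomial for fixed $k$ and $h$. The problem contains submodular $k$-partition, also with size lower bounds and penalized outliers. We then classify the problems of partitioning $V$ into a fixed number of non-empty parts, each having a linear cost or one of several submodular costs. Such a problem is solvable in polynomial time if all non-linear parts share one function, or if at most two parts are non-linear. In every other case it needs $2^{\Omega(n^{1/4})}$ oracle calls.

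## 1 Introduction

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R$ is *submodular* if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq V$, and $(V,f)$ is then a *submodular system*. We access $f$ through a value oracle and count arithmetic operations at unit cost. We do not assume that $f$ is non-negative, monotone or symmetric.

A *$k$-subpartition* $[V_1,\dots,V_k]$ consists of $k$ disjoint non-empty subsets of $V$, called its *components*. Its cost is $\sum_i f(V_i)$. It is a *$k$-partition* if the components cover $V$, and it is *$h$-size* if each has at least $h$ elements. We study the problem of finding an $h$-size $k$-subpartition of minimum cost.

The covering version has a long history. Goldschmidt and Hochbaum [7] showed that the graph $k$-cut problem is solvable in polynomial time for fixed $k$ and is NP-hard otherwise. Okumoto, Fukunaga and Nagamochi [12] expressed the hypergraph $k$-cut problem through an asymmetric submodular function. They solved the submodular problem for $k=3$, building on Xiao [17], and asked about both problems for fixed $k\ge4$. Hypergraphs were settled by Chandrasekaran, Xu and Yu [5] with randomization, and by Chandrasekaran and Chekuri [4] without it. For submodular systems, Hirayama et al. [8] solved $k=4$, and Liu, Shi and Xu [10] recently solved $k=5$.

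Less is known when the components are constrained in size or need not cover $V$. Beideman, Chandrasekaran and Xu [1] gave a randomized algorithm for hypergraph $k$-cuts with fixed $k$ and fixed size lower bounds. Nagamochi and Kamidoi [11] computed minimum subpartitions for cut functions of undirected graphs. Two disjoint sets can be found by minimizing on a lattice; for in-degree functions this is the double cut problem [2, 3]. We know of no published polynomial-time algorithm for $k$-subpartitions of a general submodular system with $k\ge3$.

**Theorem 1.** *Given a submodular system $(V,f)$ and integers $k,h\ge1$ with $kh\le n$, a minimum $h$-size $k$-subpartition can be found deterministically in $n^{h\cdot\mathrm{poly}(k)}$ time.*

A subpartition is a partition with one more part, possibly empty, that costs nothing. This raises the question of how far the costs of the parts may differ. Three different functions already express the NP-hard three-terminal cut problem [6]; see [14] for approximation results with different functions.

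A *cost pattern* declares each of $k$ parts either to be *linear* or to carry a function symbol. Several parts may carry the same symbol. An instance gives a weight vector for each linear part and a submodular function for each symbol. The task is to partition $V$ into $k$ non-empty parts of minimum total cost.

**Theorem 2.** *Fix a cost pattern.*

*(a) If it uses at most one symbol, or has at most two non-linear parts, then the problem is solvable in deterministic polynomial time. This remains true if all parts must have at least $h$ elements, for fixed $h$.*

*(b) Otherwise, every randomized algorithm that finds an optimum with probability at least $2/3$ needs $2^{\Omega(n^{1/4})}$ oracle calls.*

Thus the free part in Theorem 1 cannot be given an arbitrary submodular cost, even for $k=2$. Table 1 summarizes the algorithmic results.

Table 1: Polynomial-time solvable cases

| Problem | Closest earlier results | This paper |
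|---|---|---|
| $k$-partition | $k\le5$ [8, 10, 12, 13] | fixed $k$ |
| $h$-size $k$-partition | hypergraph cuts, fixed $k,h$, randomized [1] | fixed $k,h$ |
| $k$-subpartition | $k=2$; undirected graphs [11] | fixed $k$ |
| $h$-size $k$-subpartition | $k=2$, fixed $h$ | fixed $k,h$ |

Two tools come from earlier work: the uncrossing inequality of [12, 17], and the use of minimum cuts between small guessed sets [4, 7]. The new step is to let these cuts make errors and to study the errors.

For each optimal component we design a test, with tolerance $\varepsilon$, that accepts all of its elements. A digraph on the components records which tests also accept elements of other components. If this digraph is not strongly connected, the instance divides into two. If it is a star, one submodular minimization solves the instance. In the remaining case we merge all the components and split off new ones at almost no loss. For a suitable $\varepsilon$ this leads to a contradiction.

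Section 2 fixes notation and gives reductions. Section 3 proves basic properties of minimum subpartitions. Section 4 states a structure theorem and derives Theorem 1 from it. Section 5 proves the structure theorem, and Section 6 proves Theorem 2.

## 2 Preliminaries

### 2.1 Notations

We write $S+v$ for $S\cup\{v\}$. In Sections 3–5, a *solution* is an $h$-size $k$-subpartition. For $|B|\ge h$, put
$$\varphi(B)=\min\{f(A)\mid A\subseteq B,\ |A|\ge h\}.$$
Shrinking $B$ cannot decrease $\varphi(B)$.

A *pair* $(Y,R)$ consists of two disjoint subsets of $V$, and its cost is $f(Y,R)=f(Y)+f(R)$. It is an *$(S,T)$-pair* if $S\subseteq Y$ and $T\subseteq R$. Let $\kappa(S,T)$ be the minimum cost of an $(S,T)$-pair.

Order pairs by $(Y,R)\preceq(Y',R')$ if $Y\subseteq Y'$ and $R\supseteq R'$. The $(S,T)$-pairs form a lattice with *meet* $(Y\cap Y',R\cup R')$ and *join* $(Y\cup Y',R\cap R')$. The cost is submodular on this lattice. Hence there are a smallest and a largest minimum $(S,T)$-pair.

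The map $(Y,R)\mapsto(Y,V\setminus R)$ identifies the lattice with a ring family on two copies of $V$. A submodular function on a ring family given by its preorder can be minimized in strongly polynomial time [15, Section 49.3]. So both extreme minimum pairs are computable in polynomial time. The same holds for a cost $f(Y)+g(R)$ with two submodular functions.

### 2.2 Reductions to the subpartition problem

Suppose that each uncovered element $v$ incurs a penalty $w(v)$. Up to the constant $w(V)$, the total cost is the subpartition cost for the submodular function $f-w$. This models partitioning with outliers.

Now let $w(v)>f(\{v\})-f(\emptyset)$ for all $v$. Adding an uncovered element to any component then strictly lowers its $(f-w)$-value. So every minimum $h$-size $k$-subpartition for $f-w$ is a minimum $h$-size $k$-partition for $f$. In particular, Theorem 1 answers the question of [12].

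Finally, let $f$ be the in-degree function of a digraph with non-negative weights, and let $h=1$. The arcs entering a minimum $k$-subpartition form a cheapest arc set whose removal leaves at least $k$ strong components with no entering arc.

## 3 Basic properties of subpartitions

The first lemma is the inequality in the proof of [12, Theorem 4], written for sets that need not cover $V$.

**Lemma 1.** *For disjoint sets $Q_1,\dots,Q_m$ and a pair $(Y,R)$,*
$$f(Q_1\cup Y)+\sum_{j\ge2}f(Q_j\cap R)+f(Q_1\cap Y,\ R\cup Q_2\cup\dots\cup Q_m)\le\sum_{j}f(Q_j)+f(Y,R).$$

*Proof.* Apply submodularity to $Q_1$ and $Y$. Then, for $j=2,\dots,m$, apply it to $Q_j$ and $R\cup Q_2\cup\dots\cup Q_{j-1}$, whose intersection is $Q_j\cap R$. Add the inequalities. □

From now on let $k\ge2$. Fix a minimum solution $P=[X_1,\dots,X_k]$ in which $|X_1|$ is as large as possible, and call its cost $\mathrm{OPT}$. Put $X_{-i}=\bigcup_{j\ne i}X_j$, and fix an $h$-element set $H_i\subseteq X_i$ for each $i$.

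**Lemma 2.** *Let $S\subseteq X_i$ and $\bigcup_{j\ne i}H_j\subseteq T\subseteq X_{-i}$. For every $(S,T)$-pair $(Y,R)$, the sets $X_i\cup Y$ and $X_j\cap R$ $(j\ne i)$ form a solution, and*
$$f(X_i\cup Y)+\sum_{j\ne i}f(X_j\cap R)\le\mathrm{OPT}+f(Y,R)-\kappa(S,T).\tag{1}$$
*The smallest minimum $(S,T)$-pair satisfies $Y\subseteq X_i$ and $R\supseteq X_{-i}$. In particular, $\kappa(S,T)=\kappa(S,X_{-i})$.*

*Proof.* The sets are disjoint, and $X_j\cap R\supseteq H_j$, so they form a solution. By Lemma 1, its cost plus $f(X_i\cap Y,R\cup X_{-i})$ is at most $\mathrm{OPT}+f(Y,R)$. Since $(X_i\cap Y,R\cup X_{-i})$ is an $(S,T)$-pair, (1) follows. Since the solution costs at least $\mathrm{OPT}$, this pair costs at most $f(Y,R)$. It is also below $(Y,R)$ in the lattice, which proves the rest. □

**Lemma 3.** *If $C\subseteq X_j$ and $|C|\ge h$, then $f(C)\ge f(X_j)$. Moreover, $f(C\cap C')\le f(C)+f(C')-f(X_j)$ for every $C'\subseteq X_j$.*

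*Proof.* Replacing $X_j$ by $C$ gives a solution, which proves the first claim. For the second, use submodularity and apply the first claim to $C\cup C'$. □

For a pair $(Y,R)$ with $|Y\cap X_j|\ge h$, define its *price on $X_j$* by
$$p_j(Y,R)=\varphi(Y\cap X_j)+f(R\cap X_j)-f(X_j).$$
This is the extra cost of replacing $X_j$ by two sets: $R\cap X_j$ and the best subset of $Y\cap X_j$. The next lemma compares two prices by merging two components and splitting off a new one. Exchanges of this kind also appear in [8].

**Lemma 4.** *Let $(Y,R)$ be an $(S,T)$-pair as in Lemma 2, and let $j\ne i$. Let $(Y',R')$ be a pair with*
$$Y\cap Y'\cap X_j=\emptyset,\qquad |Y\cap R'\cap X_j|\ge h,\qquad |Y'\cap X_j|\ge h.$$
*Then $p_j(Y,R)\le p_j(Y',R')+f(Y,R)-\kappa(S,T)$.*

*Proof.* In the solution of Lemma 2, replace $X_i\cup Y$ by $X_i\cup Y\cup(R'\cap X_j)$. Also replace $X_j\cap R$ by a set attaining $\varphi(Y'\cap X_j)$. The result is again a solution. By submodularity, the first replacement adds at most
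$$f(R'\cap X_j)-f(Y\cap R'\cap X_j)\le f(R'\cap X_j)-\varphi(Y\cap X_j).$$
So the two replacements add at most $p_j(Y',R')-p_j(Y,R)$. The new cost is at least $\mathrm{OPT}$, and (1) gives the claim. □

## 4 Exact algorithm for the subpartition problem

For disjoint $S,T\subseteq V$, a set $D\subseteq V$ and a real number $\tau$, define the *test set* $N(S,T,D,\tau)$ as follows. It consists of those $v\in V\setminus T$ for which the smallest minimum $(S+v,T)$-pair $(Y,R)$ satisfies $f(Y,R)\le\tau$ and $D\subseteq R$.

A test set is *$\sigma$-small* if it has such a description with $|S|,|T|,|D|\le\sigma$. For given $S,T,D$, varying $\tau$ gives at most $n+1$ sets. Hence all $\sigma$-small test sets can be listed in $n^{O(\sigma)}$ time.

**Theorem 3.** *There is a polynomial $\gamma$ such that, with $\sigma=h\gamma(k)$, one of the following holds.*

*(i) For some $S,T$ with $|S|,|T|\le\sigma$, the largest minimum $(S,T)$-pair has first set $X_1$.*

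*(ii) There are $\sigma$-small test sets $N_i\supseteq X_i$ $(1\le i\le k)$ and a non-empty proper subset $I$ of $\{1,\dots,k\}$ such that $N_i\cap X_j=\emptyset$ whenever $i\in I$ and $j\notin I$.*

*(iii) There are $\sigma$-small test sets $N_i\supseteq X_i$ $(1\le i\le k)$ and an index $x$ such that $N_i\cap X_j=\emptyset$ for all distinct $i,j\ne x$.*

The proof is in Section 5. We first show how to use each case.

In cases (i) and (ii), let $W$ be $X_1$ and $\bigcup_{i\in I}N_i$, respectively. Each component of $P$ lies in $W$ or in $V\setminus W$, and both sides contain a component. So the instance divides.

In case (iii), renumber so that $x=k$, and put
$$W_i=N_i\setminus\bigcup_{j<k,\ j\ne i}N_j\qquad(i<k).\tag{2}$$
These sets are disjoint, and $X_i\subseteq W_i$. Every $(H_k,H_1\cup\dots\cup H_{k-1})$-pair $(Y,R)$ gives a solution $[R\cap W_1,\dots,R\cap W_{k-1},Y]$. The pair $(X_k,X_{-k})$ gives $P$. Since $R\mapsto\sum_{i<k}f(R\cap W_i)$ is submodular, the best such pair can be computed.

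**Algorithm MINSUB$(k,V,f)$**

**Input:** A submodular system $(V,f)$ and integers $k,h\ge1$

**Output:** A minimum $h$-size $k$-subpartition, if one exists

**Step 1:** If $|V|<kh$, report infeasibility. If $k=1$, minimize $f$ over the supersets of each $h$-element set and return the best set found.

**Step 2:** List the $\sigma$-small test sets. Let $\mathcal S$ contain all unions of at most $k-1$ of them. Add to $\mathcal S$ the first set of the largest minimum $(S,T)$-pair for all disjoint $S,T$ of size at most $\sigma$.

**Step 3:** For each $W\in\mathcal S$ and $1\le j<k$, call MINSUB$(j,W,f)$ and MINSUB$(k-j,V\setminus W,f)$. If both are feasible, record the union of their outputs. (This handles (i) and (ii).)

**Step 4:** For all listed test sets $N_1,\dots,N_{k-1}$, form the sets (2). For all disjoint $h$-element sets $H_1,\dots,H_k$ with $H_i\subseteq W_i$ for $i<k$, compute the best pair as above and record its solution. (This handles (iii).)

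**Step 5:** Return a cheapest recorded solution.

*Proof of Theorem 1.* Every recorded object is a solution. By Theorem 3 and induction on $k$, one of them costs at most $\mathrm{OPT}$. Each call takes $n^{O(k\sigma)}$ time outside its recursive calls and makes $n^{O(k\sigma)}$ such calls. The recursion has depth less than $k$. The total time is $n^{O(k^2\sigma)}$. □

## 5 Proof of the structure theorem

### 5.1 The digraph of errors

For $S\subseteq X_i$, put $\kappa_i(S)=\kappa(S,X_{-i})$. This function is non-decreasing in $S$. The following quantity measures how well small samples capture its final value:
$$G=\max_i\ \min\{\kappa_i(X_i)-\kappa_i(S)\mid H_i\subseteq S\subseteq X_i,\ |S|\le k^4h\}.$$

Let $\varepsilon>0$, and let $S_1,\dots,S_k$ be any sets with $H_i\subseteq S_i\subseteq X_i$ and
$$\kappa_i(S_i+v)\le\kappa_i(S_i)+\varepsilon\qquad\text{for all }v\in X_i.\tag{3}$$
Put $T_i=\bigcup_{j\ne i}S_j$ and
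$$N_i(D)=N(S_i,T_i,D,\kappa(S_i,T_i)+\varepsilon).$$
The set $N_i(D)$ shrinks as $D$ grows. By Lemma 2 and (3), it contains $X_i$ whenever $D\subseteq X_{-i}$.

Put $q=kh$, and start with $D_i=\emptyset$. Suppose that $N_i(D_i)$ meets some $X_j$ with $j\ne i$, while $N_i(D_i\cup D)$ avoids $X_j$ for some $D\subseteq X_{-i}$ with $|D|\le4k^3q$. Then add $D$ to $D_i$, and repeat. This happens at most $k-1$ times. Write $N_i=N_i(D_i)$ for the final test set.

Let $\Gamma$ be the digraph on $\{1,\dots,k\}$ with an arc $(j,i)$ whenever $j\ne i$ and $N_i\cap X_j\ne\emptyset$. By construction, every arc $(j,i)$ satisfies
$$N_i(D_i\cup D)\cap X_j\ne\emptyset\qquad\text{for all }D\subseteq X_{-i}\text{ with }|D|\le4k^3q.\tag{4}$$

**Proposition 1.** *There is a polynomial $\gamma_0$ with positive coefficients for which the following holds. If $\Gamma$ is strongly connected and no vertex is incident with all of its arcs, then $G\le\gamma_0(k)\,q\,\varepsilon$.*

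*Proof of Theorem 3 from Proposition 1.* Suppose first that $G=0$. Choose $S\subseteq X_1$ with $|S|\le k^4h$ and $\kappa_1(S)=\kappa_1(X_1)$, and put $T=\bigcup_{j\ne1}H_j$. By Lemma 2, a minimum $(X_1,X_{-1})$-pair is also a minimum $(S,T)$-pair. So the largest minimum $(S,T)$-pair $(Y,R)$ has $Y\supseteq X_1$. By (1), $Y$ is a component of a minimum solution. The choice of $P$ gives $Y=X_1$, which is (i).

Now suppose that $G>0$, and put $\varepsilon=G/(2\gamma_0(k)q)$. For each $i$, start from a set attaining the minimum in the definition of $G$. Add elements violating (3) as long as there are any. Each addition raises $\kappa_i$ by more than $\varepsilon$, so there are at most $2\gamma_0(k)q$ additions. Thus $S_i$, $T_i$ and $D_i$ have size at most $h\gamma(k)$ for a suitable polynomial $\gamma$.

The conclusion of Proposition 1 is false for this $\varepsilon$, so its hypothesis fails. If $\Gamma$ is not strongly connected, some non-empty proper vertex set $I$ has no entering arc, and (ii) holds. Otherwise some vertex $x$ is incident with all arcs, and (iii) holds. □

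The rest of this section proves Proposition 1 and assumes its hypothesis. Put $\eta=q\varepsilon$. We write $\alpha\lesssim\beta$ if $\alpha\le\beta+\mathrm{poly}(k)\,\eta$, where the polynomial does not depend on $f$, $n$, $h$, $\varepsilon$ or the sets $S_i$. A sum of $\mathrm{poly}(k)$ such relations is again such a relation. We must prove $G\lesssim0$.

### 5.2 Bundles of errors

An *$i$-pair* is an $(S_i,T_i)$-pair. Its *excess* is its cost minus $\kappa(S_i,T_i)$. By submodularity, the excess of a join of $i$-pairs is at most the sum of their excesses.

For $v\notin T_i$, let $\mu_i(v)=(Y_i(v),R_i(v))$ be the smallest minimum $(S_i+v,T_i)$-pair. Suppose that $u\in Y_i(v)$. Then $\mu_i(v)$ is an $(S_i+u,T_i)$-pair, so it costs at least as much as $\mu_i(u)$. The join of $\mu_i(u)$ and $\mu_i(v)$ is an $(S_i+v,T_i)$-pair, so their meet is a minimum $(S_i+u,T_i)$-pair. Hence $\mu_i(u)\preceq\mu_i(v)$. In particular,
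$$v\in N_i(D)\quad\Longrightarrow\quad Y_i(v)\subseteq N_i(D).\tag{5}$$

For $j\neq i$, call $u\in N_i\cap X_j$ *$i$-minimal* if $Y_i(u')=Y_i(u)$ for all $u'\in Y_i(u)\cap X_j$. For such $u$, any set $Y_i(v)$ that meets $Y_i(u)\cap X_j$ contains $u$.

A *bundle* on an arc $(j,i)$ is the join $(Y,R)$ of the pairs $\mu_i(u)$ over a specified set of elements $u$, called its *marks*. We require that:

- the marks are $i$-minimal elements of $N_i\cap X_j$, and their number is between $h$ and $q$;
- for each $m\ne i$, the set $Y\cap X_m$ is empty or has at least $h$ elements.

The *trace* of the bundle is $Y\cap X_j$. Its *price* is $p_j(Y,R)$. Its excess is at most $\eta$. The property of $i$-minimal elements gives the following rule.

**Disjointness rule.** Let $\beta$ be a bundle on an arc with head $i$. Let $(Y,R)$ be a join of bundles on arcs with head $i$. If $R$ contains the marks of $\beta$, then $Y$ avoids the trace of $\beta$.

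**Lemma 5.** *For every arc $(j,i)$ and every $D\subseteq X_{-i}$ with $|D|\le3k^3q$, there is a bundle $(Y,R)$ on $(j,i)$ with $D\subseteq R$.*

*Proof.* We choose $u_1,\dots,u_q$ in turn while maintaining a set $D'\subseteq X_{-i}$, initially empty. Choose $u_t\in N_i(D_i\cup D\cup D')\cap X_j$ with $Y_i(u_t)$ inclusion-minimal. By (5), $u_t$ is $i$-minimal. For each $m\ne i$ such that $Y_i(u_t)$ meets $X_m$, add an element of $Y_i(u_t)\cap X_m$ to $D'$, taking $u_t$ itself when $m=j$. We always have $|D'|\le kq$, so (4) guarantees that each choice is possible. All added elements are distinct, because later sets $Y_i(u_t)$ avoid the current $D'$.

While some $X_m$ with $m\ne i$ is met by between $1$ and $h-1$ of the remaining sets $Y_i(u_t)$, discard those $u_t$. Each $m$ is used at most once. So at most $(k-1)(h-1)<q$ elements are discarded. The remaining elements are the marks of the required bundle. □

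We now choose a bundle $\beta_e^r=(Y_e^r,R_e^r)$ for every arc $e$ and every *round* $r=0,1,\dots,3k-1$. Let $\beta_e^0$ have maximum price among all bundles on $e$, and call this price $\pi_e$.

For $r\ge1$ and an arc $e$ with head $i$, choose $\beta_e^r$ so that $R_e^r$ contains all marks of earlier rounds that lie in $X_{-i}$. There are at most $3k^3q$ such marks, so Lemma 5 applies. By the disjointness rule, bundles of different rounds on the same arc have disjoint traces.

A *link with head $i$* is a join $(Y,R)$ of between $1$ and $k-1$ bundles, all from positive rounds and on arcs with head $i$. Its excess is at most $k\eta$. Put
$$J(Y)=\{j\ne i\mid Y\cap X_j\ne\emptyset\}.$$
For $j\in J(Y)$, we have $|Y\cap X_j|\ge h$, and $(j,i)$ is an arc by (5). The set $R$ contains the marks of $\beta^0_{(j,i)}$, so $Y$ avoids the trace of that bundle. Lemma 4, with $\beta^0_{(j,i)}$ as its first pair, gives
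$$p_j(Y,R)\ge\pi_{(j,i)}-\eta\qquad(j\in J(Y)).\tag{6}$$

### 5.3 Spare components

Merging components reduces their number, so we need new components to replace them. We cut these from a single $X_\ell$.

In this subsection we fix:

- an arc $e=(\ell,i)$;
- rounds $b,c$ with $b\ge2$ and $b+k-1\le c\le3k-1$;
- a family $\mathcal W$ of at most $k$ links, each with head outside $\{i,\ell\}$ and each a join of bundles of round $c$.

Let $Y_{\mathcal W}$ be the union of the first sets of these links. For $1\le t\le k-1$, put
$$C_t=X_\ell\cap(R_e^{b+t-1}\cup Y_{\mathcal W}).$$

**Lemma 6.** *There are a number $\pi\lesssim\pi_e$ and sets $U_1,\dots,U_{k-1}$ such that, for each $t$, the set $U_t$ lies in the trace of $\beta_e^{b+t-1}$, avoids $Y_{\mathcal W}$, has at least $h$ elements, and satisfies*
$$f(U_t)+f(C_t)\le f(X_\ell)+\pi.$$

*Proof.* Let $(Y,R)$ be an $i$-pair and $(Y',R')$ an $i'$-pair, where $i'\ne i$. Then $(Y\cap R',R\cup Y')$ is an $i$-pair and $(Y'\cap R,R'\cup Y)$ is an $i'$-pair. By submodularity their total cost is at most $f(Y,R)+f(Y',R')$. So replacing $(Y,R)$ by $(Y\cap R',R\cup Y')$ raises its excess by at most the excess of $(Y',R')$.

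Start from $\beta_e^{b+t-1}$, and make this replacement with each member of $\mathcal W$. Call the resulting $i$-pair $(Y,R)$. Its excess is $\lesssim0$, the set $Y$ avoids $Y_{\mathcal W}$, and $R\cap X_\ell=C_t$. The marks of $\beta_e^{b+t-1}$ remain in $Y$, since they lie in the second set of every member of $\mathcal W$.

Apply Lemma 4 on $X_\ell$ to $(Y,R)$ and the later bundle $\beta_e^{b+k-1}$. It gives
$$p_\ell(Y,R)\lesssim p_\ell(\beta_e^{b+k-1})\le\pi_e.$$
Let $U_t$ attain $\varphi(Y\cap X_\ell)$, and let $\pi$ be the largest of the $k-1$ prices $p_\ell(Y,R)$. □

The sets $U_t$ are pairwise disjoint, and $U_t\cap C_t=\emptyset$. Put $C^0=X_\ell$, $C^m=C_1\cap\dots\cap C_m$ and $C=C^{k-1}$. The set $C$ contains $H_\ell$, the set $Y_{\mathcal W}\cap X_\ell$, and the marks of $\beta_e^a$ for all $a<b$. By Lemmas 3 and 6,
$$f(C^m)+\sum_{t\le m}f(U_t)\le f(X_\ell)+m\pi\qquad(0\le m\le k-1).\tag{7}$$

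Let $\mathcal D$ be the family of sets that avoid every $U_t$ and that contain or avoid each $X_j$ with $j\ne\ell$. For $A\in\mathcal D$, define
$$L(A)=\{j\ne\ell\mid X_j\subseteq A\},\qquad\psi(A)=f(A)-\sum_{j\in L(A)}\bigl(f(X_j)-\pi\bigr).$$
The family $\mathcal D$ is closed under union and intersection, and $\psi$ is submodular on it.

Call $A\in\mathcal D$ *regular* in either of the following cases, and define $\lambda(A)$ accordingly:

- if $A\cap X_\ell=\emptyset$ and $L(A)\ne\emptyset$, put $\lambda(A)=\pi$;
- if $|A\cap C|\ge h$, put $\lambda(A)=\varphi(A\cap X_\ell)$.

**Lemma 7.** *Every regular set $A$ satisfies $\psi(A)\ge\lambda(A)$.*

*Proof.* Write $L=L(A)$. In the first case, put $m=|L|-1$. The sets $A,C^m,U_1,\dots,U_m$, together with the $X_j$ for $j\notin L\cup\{\ell\}$, form a solution. Comparing it with $P$ and using (7) gives
$$\sum_{j\in L}f(X_j)\le f(A)+m\pi,$$
which says that $\psi(A)\ge\pi$.

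In the second case, put $m=|L|$, and use the single component $A\cup C^m$ in place of $A$ and $C^m$. This is again a solution. Since $|A\cap C^m|\ge h$, submodularity gives
$$f(A\cup C^m)\le f(A)+f(C^m)-\varphi(A\cap X_\ell).$$
Comparison with $P$ now yields $\sum_{j\in L}f(X_j)\le f(A)-\varphi(A\cap X_\ell)+m\pi$, as required. □

Call a link $(Y,R)$ *admissible* if its head is not $\ell$, the set $Y$ avoids every $U_t$, and either $Y\cap X_\ell=\emptyset$ or $|Y\cap C|\ge h$. Let $A(Y)$ be the union of $Y$ with all $X_j$, $j\ne\ell$, that it meets. For an admissible link, $A(Y)$ is regular. Every member of $\mathcal W$ is admissible.

**Lemma 8.** *An admissible link $(Y,R)$ with head $i'$ satisfies*
$$\psi(A(Y))\lesssim\lambda(A(Y))+\sum_{j\in J(Y)}\bigl(\pi-\pi_{(j,i')}\bigr).$$

*Proof.* Write $J=J(Y)$. By (1),
$$f(X_{i'}\cup Y)\lesssim f(X_{i'})+\sum_{j\ne i'}\bigl(f(X_j)-f(X_j\cap R)\bigr).$$
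The terms with $j\notin J$ are non-positive by Lemma 3. For $j\in J$, the term equals $\varphi(Y\cap X_j)-p_j(Y,R)$.

Add the sets $X_j$ with $j\in J\setminus\{\ell\}$ to $X_{i'}\cup Y$, one at a time. By submodularity, adding $X_j$ raises $f$ by at most $f(X_j)-\varphi(Y\cap X_j)$. With $L=L(A(Y))$, we obtain
$$f(A(Y))\lesssim\sum_{j\in L}f(X_j)-\sum_{j\in J}p_j(Y,R)+
\begin{cases}\varphi(Y\cap X_\ell)&\text{if }\ell\in J,\\0&\text{if }\ell\notin J.\end{cases}$$
We have $|L|=|J|$ in the first case and $|L|=|J|+1$ in the second. The definition of $\psi$ and (6) finish the proof. □

### 5.4 Merging the components

We first show that all arcs have nearly the same price. This is the only place where we use the assumption that no vertex is incident with all arcs.

**Lemma 9.** *For all arcs $e,e'$, we have $\pi_e\lesssim\pi_{e'}$.*

*Proof.* Fix an arc $e=(\ell,i)$ and a vertex $i'\ne\ell$. By strong connectivity, some arc enters $i'$. Use Section 5.3 with $b=2$ and $c=k+1$.

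If $i'\ne i$, let $(Y,R)$ be the join of the round-$c$ bundles on all arcs entering $i'$, and put $\mathcal W=\{(Y,R)\}$.

If $i'=i$, put $\mathcal W=\emptyset$. Let $(Y,R)$ be the join of $\beta_e^1$ and the round-$c$ bundles on the other arcs entering $i$. Here $Y$ avoids every $U_t$ by the disjointness rule, and $Y\cap C$ contains the marks of $\beta_e^1$.

In both cases the link is admissible, and $J(Y)$ is the set of all in-neighbors of $i'$. Lemmas 7 and 8 and $\pi\lesssim\pi_e$ give
$$\sum_{(j,i')\in\Gamma}\bigl(\pi_{(j,i')}-\pi_e\bigr)\lesssim0.\tag{8}$$

Let $\pi(i)$ be the minimum of $\pi_e$ over the arcs $e$ entering $i$. Apply (8) with $i'=i$ and with $e$ attaining this minimum. All terms are non-negative, so $\pi_{e'}\lesssim\pi(i)$ for every arc $e'$ entering $i$. Applying (8) again in general, we get
$$\pi(i')\lesssim\pi(i)\qquad\text{whenever some arc entering $i$ has a tail other than $i'$.}\tag{9}$$

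Let $x$ maximize $\pi(x)$. By hypothesis there is an arc $(\ell,i)$ with $\ell\ne x$ and $i\ne x$. Hence $\pi(x)\lesssim\pi(i)$. Take any vertex $y$ and an arc $(j,y)$. If $j\ne x$, then (9) gives $\pi(x)\lesssim\pi(y)$. If $j=x$, then $j\ne i$, and (9) gives $\pi(x)\lesssim\pi(i)\lesssim\pi(y)$. The lemma follows. □

By Lemmas 8 and 9, every admissible link satisfies
$$\psi(A(Y))\lesssim\lambda(A(Y)).\tag{10}$$

Now fix an arc $e=(\ell,i)$ and rounds $a,b,c$ with $1\le a<b$ and $b+k-1\le c\le3k-1$. Let $\mathcal W$ consist of the bundles $\beta_{e'}^c$ for the arcs $e'\ne e$ leaving $\ell$. Take $U_t$, $C$ and $\pi$ from Section 5.3. Call $\beta_e^a$ and the members of $\mathcal W$ the *attaching bundles* of $(e,a,b,c)$, and let $K$ be the union of their traces. These bundles are admissible links, and their marks lie in $C$.

**Lemma 10.** *Let $B\subseteq X_\ell$ contain $H_\ell$ and the marks of the attaching bundles. There is a set $Z\supseteq X_{-\ell}$ that avoids every $U_t$ and satisfies $Z\cap X_\ell\subseteq(B\cap C)\cup K$ and*
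$$f(Z)+\sum_{t=1}^{k-1}f(U_t)\lesssim f(B)+\sum_{j\ne\ell}f(X_j).$$

*Proof.* Start with $Z=B\cap C\in\mathcal D$. By Lemma 3,
$$\psi(Z)=f(B\cap C)\le f(B)+f(C)-f(X_\ell).$$
We repeatedly replace $Z$ by $Z\cup A$, where $A=A(Y)$ for an admissible link. Each time, $Z\cap A$ will be regular with $\lambda(Z\cap A)\ge\lambda(A)$. Submodularity, Lemma 7 and (10) then give
$$\psi(Z\cup A)\le\psi(Z)+\psi(A)-\psi(Z\cap A)\lesssim\psi(Z).$$

First use each attaching bundle. Its marks lie in $Z\cap A\cap C$, so $Z\cap A$ is regular. Also $\varphi(Z\cap A\cap X_\ell)\ge\varphi(A\cap X_\ell)$. After these steps, $L(Z)$ contains every out-neighbor of $\ell$.

Suppose that $Z$ does not yet contain $X_{-\ell}$. By strong connectivity, some arc $(j,i')$ leaves $L(Z)\cup\{\ell\}$. The vertex $i'$ is not an out-neighbor of $\ell$, so $j\in L(Z)$. Use the bundle $\beta^c_{(j,i')}$. Its first set lies in $N_{i'}$ and therefore avoids $X_\ell$, so it is admissible. The set $Z\cap A$ contains $X_j$ and avoids $X_\ell$, so $\lambda(Z\cap A)=\pi=\lambda(A)$. This step adds $i'$ to $L(Z)$ and does not change $Z\cap X_\ell$.

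After at most $k-1$ steps in total, $Z\supseteq X_{-\ell}$. Hence
$$f(Z)\lesssim f(B)+f(C)-f(X_\ell)+\sum_{j\ne\ell}f(X_j)-(k-1)\pi.$$
Adding (7) with $m=k-1$ proves the lemma. □

### 5.5 Proof of Proposition 1

Fix $\ell$. We find a set $S$ with $H_\ell\subseteq S\subseteq X_\ell$, $|S|\le k^4h$ and $\kappa_\ell(X_\ell)\lesssim\kappa_\ell(S)$. This will prove $G\lesssim0$.

**A family of nearly minimum solutions.** Apply Lemma 10 with $a=1$ and $B=X_\ell$, for every arc $e$ leaving $\ell$ and all
$$b\in\{2,\dots,k+2\},\qquad c\in\{2k+1,\dots,3k-1\}.$$
Each application gives a solution $[Z,U_1,\dots,U_{k-1}]$ of cost $\lesssim\mathrm{OPT}$, with $Z\supseteq X_{-\ell}$ and $U_t\subseteq X_\ell$. Let $\mathcal Q$ be this family. It has at most $(k-1)^2(k+1)$ members.

Let $F$ be the union of the traces of the bundles $\beta_e^b$, where $e$ leaves $\ell$ and $2\le b\le k+2$. We claim that each $v\in F$ lies outside $Z$ for some member of $\mathcal Q$.

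Let $v$ lie in the trace of $\beta_e^b$, and consider the members of $\mathcal Q$ with this $e$ and $b$. The element $v$ is neither in $R_e^b$ nor in the trace of $\beta_e^1$. Since $Z\cap X_\ell\subseteq C_1\cup K$, it can belong to $Z$ only if it lies in the trace of $\beta_{e'}^c$ for another arc $e'$ leaving $\ell$. There are at most $k-2$ such arcs, and each does this for at most one value of $c$. There are $k-1$ values of $c$, so the claim follows.

**The sample.** Fix an arc $e_0$ leaving $\ell$. Let $S$ consist of:

- the set $H_\ell$;
- $h$ elements from each set $U_t$ of each member of $\mathcal Q$;
- the marks of the attaching bundles of $(e_0,2,3,k+2)$.

Then $S\subseteq X_\ell$ and
$$|S|\le h+(k-1)^3(k+1)h+(k-1)kh\le k^4h.$$

Let $(B,R)$ be the smallest minimum $(S,X_{-\ell})$-pair. It costs $\kappa_\ell(S)$, and Lemma 2 gives $B\subseteq X_\ell$. For each $[Z,U_1,\dots,U_{k-1}]\in\mathcal Q$ in turn, replace $(B,R)$ by
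$$(B\cup U_1\cup\dots\cup U_{k-1},\ R\cap Z).$$
This is again an $(S,X_{-\ell})$-pair whose first set lies in $X_\ell$.

To bound its cost, apply Lemma 1 to the sets $Z,U_1,\dots,U_{k-1}$ and the pair $(R,B)$. The sets $Z\cup R,U_1\cap B,\dots,U_{k-1}\cap B$ form a solution, because $B\supseteq S$. That solution costs at least $\mathrm{OPT}$. Hence each replacement raises the cost of the pair by an amount $\lesssim0$.

At the end, we have a pair $(B,R)$ with
$$S\subseteq B\subseteq X_\ell,\qquad R\supseteq X_{-\ell},\qquad R\cap F=\emptyset,\qquad f(B,R)\lesssim\kappa_\ell(S).$$

**The final comparison.** Apply Lemma 10 to this $B$ with $(e,a,b,c)=(e_0,2,3,k+2)$. The resulting sets $U_t$ and $K$ lie in $F$, so $R$ avoids them. Therefore $[Z\cup R,U_1,\dots,U_{k-1}]$ is a solution, and
$$\begin{aligned}
\mathrm{OPT}&\le f(Z)+f(R)-f(Z\cap R)+\sum_tf(U_t)\\
&\lesssim f(B,R)-f(Z\cap R)+\sum_{j\ne\ell}f(X_j).
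\end{aligned}$$
Since $Z\cap X_\ell\subseteq B\cup K$, the set $Z\cap R$ avoids $X_\ell$. It also contains $X_{-\ell}$. Consequently
$$\kappa_\ell(X_\ell)\le f(X_\ell)+f(Z\cap R)\lesssim f(B,R)\lesssim\kappa_\ell(S).$$
This proves Proposition 1, and with it Theorems 3 and 1. □

## 6 Partitioning with several cost functions

### 6.1 Tractable patterns

*Proof of Theorem 2(a).* Guess $h$ elements of each linear part, assign them to that part, and remove them from $V$. Any other element that goes to a linear part may go to one where its weight is smallest. Let $w(v)$ be this weight. If there is no linear part, take $w$ large enough to force covering, as in Section 2.2.

It remains to choose disjoint non-linear parts of size at least $h$, with $w$ subtracted from their functions. If there are none, we are done. If they share one function, apply Theorem 1. If there are two of them, with functions $f$ and $g$, guess $h$ elements of each and minimize $(f-w)(Y)+(g-w)(R)$ over the corresponding pairs. □

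### 6.2 Lower bound for the other patterns

We encode a minimum cut problem with submodular edge costs, as studied by Jegelka and Bilmes [9]. The cheap cut is concealed by the hidden-set method used in [9, 16].

*Proof of Theorem 2(b).* The pattern has at least three non-linear parts and at least two symbols. Give a function $g$ to a least frequent symbol, and one function $f$ to all other symbols. Then $a\ge2$ parts use $f$ and $b\ge1$ parts use $g$. Let $r$ be the number of linear parts.

Let $(W,E)$ be the complete graph on $\nu\ge3$ vertices. Put $V=W\cup E\cup Z\cup Z'$, where $Z$ and $Z'$ are sets of $a-2$ and $b-1+r$ new elements. For a matroid rank function $\rho$ on $E$, define
$$\begin{aligned}
f(X)&=\nu\,\bigl|\{(e,u)\mid e\in X\cap E,\ u\in e\setminus X\}\bigr|+\nu\,|X\cap Z'|,\\
g(X)&=\rho(X\cap E)+\nu\,|X\cap(W\cup Z)|.
\end{aligned}$$
The first term of $f$ is a directed cut function, so both functions are submodular. Each linear part has weight $0$ on $Z'$ and weight $\nu$ elsewhere.

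For $A\subseteq W$, let $\delta(A)$ be the set of edges with exactly one end in $A$. Suppose that $\rho(E)<\nu$. We claim that the optimum equals
$$\min\{\rho(\delta(A))\mid\emptyset\ne A\subsetneq W\}.$$

For the upper bound, use $A$ and $W\setminus A$, each with its induced edges, as two $f$-parts. Use $\delta(A)$ as a $g$-part. Make the elements of $Z$ singleton $f$-parts, and fill all remaining parts with singletons from $Z'$.

For the lower bound, take a partition of cost less than $\nu$. At least two of its $f$-parts lie in $W\cup E$. An $f$-part containing an edge contains both of its ends, so each of these two parts contains a vertex. Let $A$ be the vertex set of one of them. Every edge of $\delta(A)$ must lie in a $g$-part. Since $\rho$ is monotone and subadditive, the cost is at least $\rho(\delta(A))$. This proves the claim.

Now compare the rank functions
$$\rho_0(F)=\min\{|F|,\nu-1\},\qquad\rho_A(F)=\min\{|F|,\ \nu-1,\ |F\setminus\delta(A)|+\nu-2\}.$$
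The latter belongs to the laminar matroid whose independent sets have at most $\nu-1$ edges, at most $\nu-2$ of them in $\delta(A)$. The optimum is $\nu-1$ for $\rho_0$. It is at most $\nu-2$ for $\rho_A$ when $\emptyset\ne A\subsetneq W$.

The two functions differ on $F$ only if $F\subseteq\delta(A)$ and $|F|\ge\nu-1$. If a maximal forest in $F$ has $t$ edges, then $|F|\le\binom{t+1}2\le t^2$. For a uniformly random $A\subseteq W$, all edges of this forest lie in $\delta(A)$ with probability $2^{-t}$. So a fixed query distinguishes $\rho_A$ from $\rho_0$ with probability at most $2^{-\sqrt{\nu-1}}$.

Suppose that an algorithm makes at most $Q$ queries, including $k$ final ones that evaluate its output. With the same random choices, its runs on $\rho_0$ and $\rho_A$ differ with probability at most $Q\,2^{-\sqrt{\nu-1}}$. On $\rho_0$ it never finds a partition of cost at most $\nu-2$. On $\rho_A$ it must do so with probability at least $\frac23(1-2^{1-\nu})\ge\frac13$. Hence $Q\ge2^{\sqrt{\nu-1}}/3$. Since $n=\Theta(\nu^2)$, the theorem follows. □

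## 7 Concluding remarks

We have shown that minimum $h$-size $k$-subpartitions of submodular systems can be computed in polynomial time for fixed $k$ and $h$. We have also determined which fixed cost patterns admit polynomial-time algorithms in the value-oracle model.

The exponent in Theorem 1 is a large polynomial in $k$, and we have not tried to reduce it. We do not know whether $n^{O(k)}$ time suffices for $h=1$. Our proof also does not cover the variant in which two given elements must lie in different components, because its exchanges may merge those components.
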